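# Sharp Almost-Everywhere Rates for Identified Sets in Underidentified Moment Models: A Topological Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast an identified set can be estimated at almost every distribution when no minorant condition or rank condition on the Jacobian is imposed. We consider semiparametric models whose parameters lie in a box and outnumber the moment equalities by $d\ge1$. The moments are nondegenerate, uniformly root-$n$ estimable and Hölder smooth of order $s$. If $s\ge d+1$, the sample analogue of the identified set is root-$n$ consistent in Hausdorff distance. It is also efficient, without convexity, provided the moments are efficiently estimated. If $1+d/2\le s<d+1$, it converges at rate $n^{-1/(2d+2)}$, and at rate $n^{-s/(2d+2)}$ for a scalar parameter of interest, both up to logarithms. These thresholds and exponents are sharp over the class of models, and for $s<1+d/2$ no rate can be guaranteed. The lower bounds hold for all estimators, at almost every distribution of explicit conditionally identified models. For parameters of interest of dimension at least $d+1$, a series test gives the intermediate rates exactly.

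**Keywords:** Partial identification; Semiparametric models; Hausdorff distance; Rates of convergence; Efficiency; Morse–Sard theorem.

**JEL classification:** C13, C14

## 1 Introduction

A model with more parameters than restrictions typically identifies a curve or a surface, which must be estimated from noisy moments. Escanciano and Zhu (2012, EZ hereafter) study semiparametric models of the form

$$E[\psi(W,\theta,h_0(W),\tau)]=0. \tag{1}$$

Here $\theta\in\mathbb R^{d_\theta}$ is the parameter of interest, $h_0$ is a nuisance function, and $\tau\in\mathbb R^{d_\tau}$ indexes competing identifying assumptions. Each value in the set $\mathcal T_0$ of assumptions compatible with (1) determines one $\theta_0(\tau)$, and the identified set is $\Theta_0=\theta_0(\mathcal T_0)$. When $\mathcal T_0$ is unknown, EZ obtain a root-$n$ rate for $\Theta_0$ by assuming that rate for $\mathcal T_0$. They leave open how to achieve it, and they ask about efficient estimation of $\Theta_0$.

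The usual way to obtain a rate is to assume that the moments move away from zero quickly outside the identified set. This is an assumption about an unknown function near an unknown set. A natural defense is that it should fail only at knife-edge distributions. This paper asks when that defense is correct, and what can be achieved otherwise.

Let $\psi$ have $q$ components, and let

$$d:=d_\theta+d_\tau-q\ \ge 1$$

be the degree of underidentification. Suppose that the parameters lie in a box and that the population moments are Hölder smooth of order $s$ and uniformly root-$n$ estimable. Suppose also that they are nondegenerate, which in a nonparametric model means that their estimates have nonsingular variance. The best Hausdorff rates that can be guaranteed at almost every distribution are as follows.

| Smoothness | $d_\theta\ge d+1$ | $d_\theta=1$ |
|---|---|---|
| $s\ge d+1$ | $n^{-1/2}$ | $n^{-1/2}$ |
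| $1+d/2\le s<d+1$ | $n^{-1/(2d+2)}$ | $n^{-s/(2d+2)}$ |
| $1<s<1+d/2$ | none | none |

The middle row omits logarithms. In its first column we can be exact: a sequence $r_n\downarrow0$ is an almost-everywhere rate in all such models if and only if

$$\sum_n n^{-3/2}\,r_n^{-(d+1)}<\infty .$$

The upper bounds in the first column hold for every $d_\theta$. All upper bounds are attained by the solution set of the sample moment equations, which requires no knowledge of $s$. The lower bounds hold for every estimator, in explicit conditionally identified models. In the root-$n$ regime we also find the efficiency bound for $\Theta_0$, which need not be convex. The sample analogue attains it almost everywhere when the moments are efficiently estimated.

Thus irregular estimation can occur at almost every distribution of a model whose moments have many derivatives. For a vector parameter, added smoothness does not improve the guarantee until $s$ reaches $d+1$, where the exponent jumps from $1/(2d+2)$ to $1/2$.

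The intermediate rate has a simple explanation. When $s\ge1+d/2$, all but one of the equations can generically be solved locally. This leaves one equation in $d+1$ unknowns. Divide their range into about $r^{-(d+1)}$ cells of diameter $r$. Noise of size $\delta$ can create or remove a cell's solutions only if zero is within $\delta$ of the maximum or minimum of the equation on that cell. The distributions for which this happens have measure of order at most $\delta r^{-(d+1)}$, and $\delta$ is of order $n^{-1/2}$.

Underidentified moment equations are studied by Sargan (1959) and Arellano, Hansen and Sentana (2012). Chernozhukov, Hong and Tamer (2007, CHT hereafter) derive Hausdorff rates from a polynomial minorant condition, and Kaido, Molinari and Stoye (2022) relate such conditions to constraint qualifications. The root-$n$ results of Chernozhukov, Kocatulum and Menzel (2015) assume a nonvanishing gradient, and those of Dunias (2026) for zero sets assume an error bound. Beresteanu and Molinari (2008) obtain limit laws for convex sets. Kaido and Santos (2014) establish efficiency for convex moment inequalities under a constraint qualification. Slow rates at distributions with a singular Jacobian are familiar; see Dovonon and Renault (2013).

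That constraint qualifications are generic for smooth enough problems is also known; see Spingarn and Rockafellar (1979), and Cho and Russell (2024) for linear moments. The rate in our first row rests on this idea. To our knowledge, the other two rows, the series test and the efficiency result for general nonconvex identified sets are new. We use the sharp Morse–Sard theorem of Bates (1993) and Moreira (2001). Our counterexamples adapt the constructions of Whitney (1935) and Kaufman (1979) so that small changes in the distribution move the solution set by a prescribed amount.

Section 2 gives examples. Section 3 states the results, and Section 4 applies them to the examples. Section 5 concludes. Proofs are in the Appendix.

## 2 Motivational Examples

**Example 1 (Testable Identifying Assumptions)** For known functions $f$ and $g$, let

$$\theta-f(\tau)=E[W_1],\qquad g(\tau)=E[W_2]. \tag{2}$$

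The first equation identifies $\theta$ given $\tau$, and the second restricts $\tau$. Thus $\mathcal T_0=g^{-1}(E[W_2])$ and $\Theta_0=E[W_1]+f(\mathcal T_0)$. Here $d$ is $d_\tau$ minus the number of components of $g$. All our lower bounds use models of this form.

**Example 2 (Quantile Restrictions with Too Few Instruments)** Consider

$$E\big[\{1(Y\le X_1'\theta+X_2'\tau)-1/2\}Z\big]=0,$$

with $d$ more regressors than instruments. The population moments inherit their smoothness from the conditional distribution of $Y$, so $s$ is a feature of the unknown distribution.

**Example 3 (Known Set of Assumptions)** Suppose that every $\tau$ is compatible with the data. The moments can then be written as $\theta-\theta_0(\tau)$, and $\Theta_0$ is the range of an estimable function. It is often nonconvex, as in the hyperbola of demand and supply slopes in Leamer (1981). The rate is not in question here, but efficiency is.

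## 3 Estimation and Inference

Write $\gamma=(\theta,\tau)$ and $\pi\gamma=\theta$. The parameter space $\Gamma=\Theta\times\mathcal T$ is a product of $q+d$ nondegenerate compact intervals. Let $\mathbb B$ be the space of continuous maps $M:\Gamma\to\mathbb R^q$ with the sup-norm $\|\cdot\|$, and put

$$\Phi(M):=\{\pi\gamma:\gamma\in\Gamma,\ M(\gamma)=0\}.$$

We do not require conditional identification. Hence $\theta$ can be any subvector of $\gamma$, and the results also apply to $\mathcal T_0$ and to the whole solution set.

The data are i.i.d. from $P_\eta$, where $\eta$ ranges over an open subset $U$ of a separable Banach space. Let $M_\eta\in\mathbb B$ be the left side of (1) under $P_\eta$, and let $\widehat M$ estimate it. The identified set and its sample analogue are

$$\Theta_0(\eta):=\Phi(M_\eta),\qquad \widehat\Theta:=\Phi(\widehat M).$$

The Hausdorff distance is $d_H$, with $d_H(\emptyset,\emptyset)=0$ and $d_H(\emptyset,A)=\infty$ for $A\neq\emptyset$. An estimator is any measurable function of the sample whose values are compact sets.

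Fix a finite or infinite sequence of linearly independent directions $e_1,e_2,\dots$ in the Banach space. Let $H_m$ be the span of the first $m$, and let $H=\bigcup_mH_m$. A set is *negligible* if it is contained in $\bigcup_m\mathcal N_m$, where each $\mathcal N_m$ is Borel and meets every translate of $H_m$ in a Lebesgue null set. "Almost every" means outside a negligible set.

In a parametric model with a basis of directions this is the usual notion. In general, a negligible set has probability zero under the law of any convergent series $\eta_0+\sum_j\omega_je_j$ whose coefficients are independent and have densities.

### 3.1 Rates of Convergence

For $s>1$, write $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. A map is $C^s$ if it extends locally to an open set on which its $k$th derivatives are $\alpha$-Hölder.

**Assumption A1:**
(i) The map $\eta\mapsto M_\eta\in\mathbb B$ is continuous, and it is continuously differentiable along every translate of every $H_m$. Its derivative at $\eta$ is $\dot M_\eta:H\to\mathbb B$.
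(ii) $\widehat M\in\mathbb B$ and $\|\widehat M-M_\eta\|=O_P(n^{-1/2})$ under each $P_\eta$.

**Assumption A2:**
(i) Smoothness: for all $\eta$ and $m$, the map $(t,\gamma)\mapsto M_{\eta+t}(\gamma)$ is $C^s$ on $\{t\in H_m:\eta+t\in U\}\times\Gamma$.
(ii) Nondegeneracy: if $M_\eta(\gamma)=0$, then $t\mapsto(\dot M_\eta t)(\gamma)$ maps $H$ onto $\mathbb R^q$.

Assumption A1(ii) is where the first-step estimate of $h_0$ enters. It can be checked by the empirical process arguments of EZ. A discontinuous sample moment can be replaced by a continuous function whose distance from it is within $1/n$ of the infimum.

Assumption A2(ii) concerns the derivative with respect to the distribution, and says nothing about the Jacobian in $\gamma$. Under Assumption A3 below, it is equivalent to nonsingularity of the asymptotic variance of $\widehat M(\gamma)$.

Define the *stability modulus*

$$\rho_M(\delta):=\sup\{d_H(\Phi(M'),\Phi(M'')):\ M',M''\in\mathbb B,\ \|M'-M\|<\delta,\ \|M''-M\|<\delta\},$$

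and write $\rho_\eta$ for $\rho_{M_\eta}$. Throughout, $r_n$ is a positive nonincreasing sequence tending to zero.

**Theorem 3.1** *Let Assumptions A1 and A2 hold.*

*(i) If $s\ge d+1$, then for almost every $\eta$ we have $\rho_\eta(\delta)=O(\delta)$ as $\delta\downarrow0$, and*
$$d_H(\widehat\Theta,\Theta_0(\eta))=O_P(n^{-1/2}).$$

*(ii) Let $1+d/2\le s<d+1$. Put $a=(d+1)/s$ if $d_\theta=1$, and $a=d+1$ otherwise. Suppose that*
$$\sum_n n^{-3/2}r_n^{-a}<\infty. \tag{3}$$
*Then for almost every $\eta$ we have $\rho_\eta(K/\sqrt n)=o(r_n)$ for all $K>0$, and*
$$d_H(\widehat\Theta,\Theta_0(\eta))=o_P(r_n).$$

Condition (3) holds for $r_n=\{n^{-1/2}(\log n)^{1+\epsilon}\}^{1/a}$ when $\epsilon>0$. It fails when $\epsilon=0$.

**Remark 3.1** The bound $s\ge1+d/2$ is used only to show that the Jacobian generically has rank at least $q-1$. For a single equation this is automatic, and part (ii) holds for all $1<s<d+1$.

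### 3.2 Lower Bounds

By a *Gaussian model* we mean (2) with $W\sim N(\eta,I_q)$, $\eta\in(0,1)^q$, $\mathcal T$ a unit cube, and $\Theta$ a box containing $[0,1]^{d_\theta}+f(\mathcal T)$. If $f$ and $g$ are $C^s$, it satisfies A1 and A2. In the models below the identified set is never empty, and estimators may use full knowledge of $f$ and $g$.

We say that a model *excludes the rate $r_n$* if, for every estimator $\widetilde\Theta_n$, the relation $d_H(\widetilde\Theta_n,\Theta_0(\eta))=O_P(r_n)$ fails at almost every $\eta$.

**Theorem 3.2** *Let $d\ge1$.*

*(i) There is a Gaussian model with $d_\theta=d+1$, of class $C^s$ for all $s<d+1$, that excludes every rate with $\sum_nn^{-3/2}r_n^{-(d+1)}=\infty$.*

*(ii) For each $1<s<d+1$, there is a $C^s$ Gaussian model with $d_\theta=1$ that excludes the rate $n^{-s/(2d+2)}(\log n)^{-2s-3}$.*

*(iii) For each sequence $r_n\downarrow0$, there is a Gaussian model with $d_\theta=1$, of class $C^s$ for all $s<1+d/2$, that excludes the rate $r_n$.*

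Appending zero components to $f$ gives the same conclusions for larger $d_\theta$, with the same $d$. Rates $o(n^{-1/2})$ are impossible in these models because $E[W_1]$ translates the identified set. Theorems 3.1 and 3.2 therefore give the table in the Introduction.

**Remark 3.2** In part (i), $\Theta_0$ is a translate of $\mathcal T_0$. So the root-$n$ estimator of $\mathcal T_0$ assumed in Corollary 3.2 of EZ exists almost everywhere, in all models satisfying A1 and A2, exactly when $s\ge d+1$. Also, a polynomial minorant yields a polynomial rate for the level-set estimator of CHT. Taking $r_n=1/\log n$ in part (iii) shows that every such minorant can fail almost everywhere.

### 3.3 Efficiency

Call $\eta$ *stable* if $\Theta_0(\eta)\ne\emptyset$ and $\rho_\eta(\delta)=O(\delta)$. Under Theorem 3.1(i), almost every $\eta$ with a nonempty identified set is stable. Let $\mathbb G_n$ denote the empirical process.

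**Assumption A3:**
(i) The map $\eta\mapsto P_\eta$ is continuous in total variation. Along each $H_m$ it is differentiable in quadratic mean, with score $S_\eta t$ in direction $t$.
(ii) Uniformly in $\gamma$, $\sqrt n(\widehat M-M_\eta)(\gamma)=\mathbb G_n\xi_\eta(W,\gamma)+o_P(1)$. This process converges weakly to a Gaussian element $G_\eta$ of $\mathbb B$.
(iii) The components of $\xi_\eta(\cdot,\gamma)$ lie in the closure of $S_\eta H$ in $L_2(P_\eta)$, and $(\dot M_\eta t)(\gamma)=E_\eta[\xi_\eta(W,\gamma)\,(S_\eta t)(W)]$.

This says that $\widehat M$ is efficient in the classical sense. If the scores are dense among mean-zero functions, every regular asymptotically linear estimator has property (iii).

**Theorem 3.3** *Let Assumptions A1 and A3 hold, and let $\mathbb V_\eta$ be the closure of $\dot M_\eta H$ in $\mathbb B$.*

*(i) For almost every stable $\eta$, $G_\eta\in\mathbb V_\eta$ almost surely, and there is a continuous seminorm $p_\eta$ on $\mathbb V_\eta$ such that*
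$$\sqrt n\,d_H(\widehat\Theta,\Theta_0(\eta))\rightsquigarrow p_\eta(G_\eta).$$

*(ii) For every estimator $\widetilde\Theta_n$, almost every stable $\eta$ and all $x\ge0$,*
$$\liminf_{n\to\infty}P_\eta\big(\sqrt n\,d_H(\widetilde\Theta_n,\Theta_0(\eta))\le x\big)\le\Pr\big(p_\eta(G_\eta)\le x\big).$$

*(iii) If also A2 holds with $s\ge d+1$, then for almost every stable $\eta$,*
$$p_\eta(v)=\sup_{(\gamma,\nu)}|\lambda(\gamma,\nu)'v(\gamma)|. \tag{4}$$
*The supremum is over zeros $\gamma$ of $M_\eta$ and unit vectors $\nu$ such that $\pi\gamma$ is a nearest point of $\Theta_0(\eta)$ to $\pi\gamma+c\nu$ for some $c>0$. The multiplier $\lambda(\gamma,\nu)$ is the unique solution of $\lambda'\partial_\gamma M_\eta(\gamma)u=\nu'\pi u$ for all $u$ tangent to the smallest face of $\Gamma$ containing $\gamma$.*

The limit in (4) measures the largest displacement in a normal direction, over the points that a ball can touch from outside. The identified set may have corners, holes or self-intersections.

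### 3.4 Inference on the Identified Set

The modulus also gives a confidence statement that does not require knowing which regime applies. Let $\widehat\delta$ be the width of a sup-norm confidence band for the moments, such as a multiplier bootstrap band. Put $\widehat r:=\rho_{\widehat M}(\widehat\delta)$.

**Proposition 3.1** *Let A1 hold and let $U_0\subset U$. If $\liminf_n\inf_{\eta\in U_0}P_\eta(\|\widehat M-M_\eta\|<\widehat\delta)\ge1-\alpha$, then*
$$\liminf_{n\to\infty}\ \inf_{\eta\in U_0}P_\eta\big(d_H(\widehat\Theta,\Theta_0(\eta))\le\widehat r\big)\ge1-\alpha.$$
*If $\widehat\delta=O_P(n^{-1/2})$, then under the conditions of Theorem 3.1, $\widehat r$ has the rates stated there at almost every $\eta$.*

When $\widehat r$ is finite, this asserts both that $\Theta_0$ lies near $\widehat\Theta$ and that each point of $\widehat\Theta$ is near a value compatible with the model. The radius can be infinite. We make no claim about computing it; see Franek and Krčál (2015) on the difficulty of deciding whether zeros survive perturbation.

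## 4 The Examples Revisited

In Example 1, A1 and A2 hold when $f$ and $g$ are $C^s$, $W$ has finite variance, and the model is indexed by $E[W]$. Theorems 3.1 and 3.2 show that the table describes this class of models exactly, up to logarithms in the scalar middle entry.

In Example 2, let the regressors and instruments be bounded, with $E[ZZ']$ nonsingular. Let the conditional density of $Y$ given these variables have uniformly bounded Hölder norm of order $s-1$ under some $P_0$. Take $dP_\eta\propto e^\eta dP_0$, where $\eta$ and its derivatives up to order $\lceil s\rceil$ are continuous and vanish at infinity. Choose directions with dense span.

Differentiation under the integral gives A1(i) and A2(i). The scores are dense, and the moments have variance $E_\eta[ZZ']/4$ at their zeros, which gives A2(ii). The moment class is Donsker with a continuous limit, so A1(ii) and A3 hold for the continuous version of the sample moments.

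With one instrument missing, a Lipschitz density therefore suffices for efficient root-$n$ estimation almost everywhere. A $1/2$-Hölder density gives the rate $n^{-1/4}$ for the whole set and $n^{-3/8}$ for one coefficient, up to logarithms. We do not claim that these two rates are optimal in this particular model.

In Example 3, let $\theta_0(\cdot)$ be continuous with values in the interior of $\Theta$. By Brouwer's theorem, a small perturbation of size $\delta$ has, for each $\tau$, a zero within $\delta$ of $\theta_0(\tau)$. All its zeros are this close. Hence $\rho_\eta(\delta)\le2\delta$ for small $\delta$, and every $\eta$ is stable. Under A1 and A3, the range of an efficient estimator of $\theta_0(\cdot)$ is thus efficient almost everywhere, with no differentiability in $\tau$.

## 5 Conclusions

For nondegenerate moment equalities, the almost-everywhere accuracy that can be guaranteed depends on smoothness relative to the degree of underidentification. The threshold for a polynomial rate is $1+d/2$, and the threshold for the root-$n$ rate is $d+1$.

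The results have three limits. First, sharpness refers to the class of models, and a particular model may allow faster rates. Second, for $1<d_\theta\le d$ we have not determined the exact exponent in the intermediate regime. Third, A2(ii) excludes models in which a set is identified through exact dependence among the moments.

## 6 Appendix: Mathematical Proofs

Put $N:=d+1$. The letter $C$ denotes constants that may change from line to line. We use three published results.

**(S)** Let $F$ be a $C^s$ map from an open subset of $\mathbb R^l$ to $\mathbb R^m$, and let $0\le k<\min(l,m)$ be an integer. The image of $\{\operatorname{rank}DF\le k\}$ has zero Hausdorff measure in dimension $k+(l-k)/s$ (Moreira, 2001; see also Ferone, Korobkov and Roviello, 2020).

**(PM)** A continuous map from a box in $\mathbb R^l$ to $\mathbb R^l$ has a zero if, for each $i$, its $i$th component is nonpositive on the lower $i$th face and nonnegative on the upper one (the Poincaré–Miranda theorem).

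**(K)** Let $F_1,F_2,\dots$ be real functions on an open subset of $\mathbb R^m$, locally Lipschitz with common constants. At almost every $t$ they are all differentiable, and
$$\sup_i|F_i(t+u)-F_i(t+u')|=\sup_i|\nabla F_i(t)'(u-u')|+o(|u|+|u'|)$$
(Kirchheim, 1994; Ambrosio and Kirchheim, 2000).

The first lemma uses polynomial approximation to count components, an idea found in Yomdin (1983) and Buhovsky et al. (2022).

**Lemma A1:** *Let $V\subset\mathbb R^N$ be a box, and let $f:V\to\mathbb R^{d_\theta}$ be $C^s$ with $1<s<N$. Let $a$ be as in Theorem 3.1. For $0<r\le1$, $V$ is covered by at most $Cr^{-a}$ path-connected subsets $S$ with $\operatorname{diam}f(S)\le Cr$. The constant depends on $f$ only through a bound on its $C^s$ norm.*

**Proof:** If $a=N$, use a grid of mesh $r$. So let $f$ be real-valued, and rescale $V$ to $[0,1]^N$.

On each dyadic cube of side $2^{-j}$, interpolate $f$ by a polynomial of degree $\lceil s\rceil-1$ in each variable, using equally spaced nodes that include the endpoints. The resulting function $f_j$ is continuous on $V$. Interpolation reproduces Taylor polynomials, so $\sup|f_j-f|\le C2^{-js}$. Hence $\sup|f_j-f_{j-1}|\le\epsilon_j:=C2^{-js}$.

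Restrict $f_j$ to each relatively open face of each grid cube, including the interior and the vertices. Call the connected components of the critical sets of these restrictions *critical pieces*. A semialgebraic set of bounded complexity has a bounded number of components, and a polynomial has finitely many critical values (Bochnak, Coste and Roy, 1998). So there are at most $C2^{jN}$ critical pieces, and $f_j$ is constant on each.

Let $\kappa_j^+(c)$ be the number of components of $\{f_j>c\}$. On each component $A$, the function $f_j$ attains its maximum, so $A$ contains a critical piece with that value. If the maximum exceeds $c+2\epsilon_j$, then $A$ meets $\{f_{j-1}>c+\epsilon_j\}$. The latter set lies in $\{f_j>c\}$, so $A$ contains one of its components. Therefore
$$\kappa_j^+(c)\le\kappa_{j-1}^+(c+\epsilon_j)+\#\{\text{critical pieces with value in }(c,c+2\epsilon_j]\}.$$
Take $R\ge2+\sup_j\sup|f_j|$. Integrating over $c\ge-R$ and iterating gives
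$$\int_{-R}^\infty\kappa_j^+(c)\,dc\le C\sum_{i=0}^j2^{i(N-s)}\le C2^{j(N-s)}.$$
The same bound holds over $c\le R$ for the number $\kappa_j^-(c)$ of components of $\{f_j<c\}$.

By averaging over $c_0$, we can choose a grid $c_i=c_0+i2^{-js}$ with
$$\sum_{|c_i|\le R}\{\kappa_j^+(c_i)+\kappa_j^-(c_i)\}\le C2^{jN}.$$
The relatively open sets $\{f_j>c_i\}$ and $\{f_j<c_{i+2}\}$ cover the contractible set $V$. By the Mayer–Vietoris sequence, their intersection has at most $\kappa_j^+(c_i)+\kappa_j^-(c_{i+2})$ path components. As $i$ varies, these components cover $V$. There are at most $C2^{jN}$ of them, and $f$ varies by at most $C2^{-js}$ on each. Take the least $j$ with $2^{-js}\le r$. ■

**Proof of Theorem 3.1:** The statements about $\widehat\Theta$ follow from those about $\rho_\eta$ and A1(ii).

For fixed $\delta$, $\rho_M(\delta)$ is lower semicontinuous in $M$, because it is defined with open balls. So the set of $\eta$ at which the claimed bound fails is Borel. Let $U_m$ be the Borel set of $\eta$ for which A2(ii) holds at every zero with $H_m$ in place of $H$. Compactness of the zero set gives $U=\bigcup_mU_m$. It suffices to prove the bound almost everywhere on the intersection of $U_m$ with any translate of $H_m$. Identify this intersection with an open set $O\subset\mathbb R^m$, and write $M_t$ and $\rho_t$ for $t\in O$.

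*Step 1: generic rank.* Let $F$ be a relatively open face of $\Gamma$, and let $J$ be the Jacobian of $M_t$ along $F$. Since $\partial_tM$ is onto at zeros, the set
$$\{(t,\gamma)\in O\times F:M_t(\gamma)=0\}$$
is a $C^s$ manifold of dimension $m+d_F$, where $d_F=\dim F-q\le d$. Consider its projection onto $t$. The range of the differential is $\{u:\partial_tM\,u\in\operatorname{range}J\}$, which has codimension $q-\operatorname{rank}J$.

If $d_F<0$, the whole image is null. Otherwise apply (S) in countably many charts. The values of $t$ admitting a zero with $\operatorname{rank}J\le q-j$ have zero measure in dimension $m-j+(d_F+j)/s$. This dimension is at most $m$ when $s\ge1+d/j$.

There are finitely many faces. So for almost every $t$, every zero has $\operatorname{rank}J=q$ in case (i), and $\operatorname{rank}J\ge q-1$ in case (ii).

*Step 2: proof of (i).* Fix such a $t$ and a zero. Split $\gamma=(z,v)$, where $z$ consists of $q$ coordinates tangent to its face and $\partial_zM_t$ is invertible. Locally, $M_t(z,v)=w$ is equivalent to $z=\zeta(v,w)$, with $\zeta$ Lipschitz. These points stay in $\Gamma$ because the $z$ coordinates are interior to their intervals.

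Let $M'$ and $M''$ be within $\delta$ of $M_t$, and let $(z'',v)$ be a nearby zero of $M''$. For small $\delta$, the map $w\mapsto(M_t-M')(\zeta(v,w),v)$ sends $[-\delta,\delta]^q$ into itself. A fixed point gives a zero of $M'$ within $C\delta$ of $(z'',v)$.

Finitely many such neighborhoods cover the zeros of $M_t$. For small $\delta$ they contain all zeros of $M''$. Exchanging $M'$ and $M''$ gives $\rho_t(\delta)\le C\delta$.

*Step 3: reduction to one equation.* Consider a point $(t^0,\gamma^0)$ with $M_{t^0}(\gamma^0)=0$ and $\operatorname{rank}J\ge q-1$. Choose $q-1$ coordinates $z$ tangent to its face, and one coordinate $y$ of $t$, such that $\partial M/\partial(y,z)$ is invertible. Write $t=(y,\bar t)$ and $\gamma=(z,v)$, so that $v\in\mathbb R^N$. By the implicit function theorem, locally
$$M_t(\gamma)=w\iff y=\varphi(\bar t,v,w),\quad z=\zeta(\bar t,v,w), \tag{5}$$
with $\varphi$ and $\zeta$ of class $C^s$.

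Take their domain to be a small product of closed boxes $\bar T\times V\times[-\delta_0,\delta_0]^q$, on which $(\zeta,v)\in\Gamma$. Choose it so that (5) applies throughout a relatively open neighborhood $\mathcal O$ of $(t^0,\gamma^0)$ in $O\times\Gamma$. Let $L$ be a Lipschitz constant for $\varphi$ and $\zeta$ in the maximum norm.

For $0<r\le1$, partition $\bar T$ into finitely many Borel cells of diameter at most $r$. In each cell pick one $\bar t$, and apply Lemma A1 to $v\mapsto\pi(\zeta(\bar t,v,0),v)$. By Lipschitz continuity the same cover serves the whole cell, after enlarging $C$. Let $\mathcal E_r(\bar t)$ consist of the suprema and infima of $\varphi(\bar t,\cdot,0)$ over the sets of this cover. The set
$$B(r,\delta):=\{(y,\bar t):\bar t\in\bar T,\ \operatorname{dist}(y,\mathcal E_r(\bar t))\le L\delta\}$$
is Borel, and its Lebesgue measure satisfies
$$|B(r,\delta)|\le C\delta r^{-a}. \tag{6}$$

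*Step 4: zeros survive outside $B(r,\delta)$.* Let $\delta\le\delta_0$ and $t\notin B(r,\delta)$. Let $M'$ and $M''$ be within $\delta$ of $M_t$, and let $\gamma''=(z'',v'')$ be a zero of $M''$ with $(t,\gamma'')\in\mathcal O$.

Since $|M_t(\gamma'')|<\delta$, (5) gives $|\varphi(\bar t,v'',0)-y|\le L\delta$. Let $S$ be a set of the cover that contains $v''$. The supremum of $\varphi(\bar t,\cdot,0)$ over $S$ is at least $y-L\delta$, and it is not within $L\delta$ of $y$. It therefore exceeds $y+L\delta$. Likewise the infimum is below $y-L\delta$. Hence there is a path $v:[0,1]\to S$ with
$$\varphi(\bar t,v(0),0)<y-L\delta,\qquad\varphi(\bar t,v(1),0)>y+L\delta.$$

Put $\gamma(w,u)=(\zeta(\bar t,v(u),w),v(u))$. On $[-\delta,\delta]^q\times[0,1]$, the map
$$(w,u)\mapsto\big(w-(M_t-M')(\gamma(w,u)),\ \varphi(\bar t,v(u),w)-y\big)$$
satisfies the sign conditions of (PM). At a zero, put $\gamma'=\gamma(w,u)$. The last component and (5) give $M_t(\gamma')=w$. The other components then give $M'(\gamma')=0$. Since $v(u)$ and $v''$ both lie in $S$,
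$$|\pi\gamma'-\pi\gamma''|\le C(r+\delta). \tag{7}$$

*Step 5: proof of (ii).* Monotonicity and (3) give $\sum_j2^{-j}r_{4^j}^{-a}<\infty$. Since $a\ge1$, also $2^{-j}=o(r_{4^j})$.

Countably many neighborhoods $\mathcal O$ cover the zeros with rank at least $q-1$. By (6) and the Borel–Cantelli lemma, almost every $t$ lies in only finitely many of the sets $B(r_{4^j}/K,\,K2^{-j})$, for each of these neighborhoods and each integer $K\ge1$.

Fix such a $t$ that also satisfies Step 1. Finitely many neighborhoods cover its zeros, so (7) gives
$$\limsup_j\ \rho_t(K2^{-j})/r_{4^j}\le C/K,$$
with $C$ independent of $K$. Since $\rho_t$ is nondecreasing, the left side is zero for every $K$. Finally, for $4^{j-1}\le n<4^j$ we have $\rho_t(K/\sqrt n)/r_n\le\rho_t(2K2^{-j})/r_{4^j}$. ■

**Proof of Theorem 3.2:**

*Step 1: a testing bound.* Fix an estimator and an integer $K\ge1$. Define the Borel sets
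$$A_n:=\{\eta:P_\eta(d_H(\widetilde\Theta_n,\Theta_0(\eta))>Kr_n)\ge1/4\}.$$
It suffices to show that almost every $\eta$ belongs to infinitely many $A_n$. By Fubini's theorem we may fix $E[W_1]$ and index everything by $y=E[W_2]$.

If $|y-y'|\le n^{-1/2}$, the two laws of the sample are within total variation distance $0.4$. If also the identified sets are more than $2Kr_n$ apart, no estimate is within $Kr_n$ of both. The two error probabilities then sum to at least $0.6$. Thus
$$|y-y'|\le n^{-1/2},\quad d_H(\Theta_0(y),\Theta_0(y'))>2Kr_n\quad\Longrightarrow\quad y\in A_n\ \text{ or }\ y'\in A_n. \tag{8}$$

*Step 2: a tree of cubes.* Start with $[0,1]^D$ as generation $0$. Cubes of generation $k$ have side $\ell_k=2^{-k-1}(k+2)/(k+1)$. Split each into $2^D$ congruent subcubes, and shrink these about their centers to side $\ell_{k+1}$. The results are its children. The margin around a child inside its subcube is
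$$w_k:=\tfrac12(\ell_k/2-\ell_{k+1})=\frac{2^{-k-3}}{(k+1)(k+2)}.$$

For a cube $Q$ of generation $k$, choose the following smooth functions with values in $[0,1]$. Distances here are in the maximum norm.

- For each child $Q'$, $\chi_{Q'}$ equals one on $Q'$ and vanishes beyond distance $w_k/2$ from it.
- $\beta_Q$ equals one at the center of $Q$ and vanishes beyond distance $w_k/8$ from the center.
- $\tilde\beta_Q$ equals one within distance $w_k/8$ of the center and vanishes beyond distance $w_k/4$.

Their derivatives of order $i$ can be taken to be $O(w_k^{-i})$. Within one generation, functions of the same type have disjoint supports. So a sum over one generation with coefficients bounded by $c$ has $C^s$ norm $O(c\,w_k^{-s})$. Moreover, the supports of all the $\tilde\beta_Q$ are disjoint, and the support of $\tilde\beta_Q$ misses those of all functions attached to descendants of $Q$.

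*Step 3: the model for (i).* Let $D=N$ and $b=2^N\ge4$. Label the children of each cube with digits $i_Q\in\{0,\dots,b-1\}$. Write $k(Q)$ for the generation of $Q$. Set $f(\tau)=\tau$ and
$$g:=\sum_{k(Q)\ge1}i_Q\,b^{-k(Q)}\chi_Q+\sum_{k(Q)\ge0}3b^{-k(Q)}\beta_Q .$$
The series converges in $C^s$ for every $s<N$.

For $Q$ of generation $k$, let $c_Q$ be the sum of $i_{Q'}b^{-k(Q')}$ over $Q$ and its ancestors other than the root. These numbers run through $b^{-k}\{0,\dots,b^k-1\}$. On the support of $\tilde\beta_Q$ we have $g=c_Q+3b^{-k}\beta_Q$. Elsewhere in $Q$, $g\le c_Q+b^{-k}+3b^{-k-1}$.

Thus the maximum of $g$ on $Q$ is $t_Q:=c_Q+3b^{-k}$. Every value in $[c_Q,t_Q]$ is attained within $w_k/8$ of the center. Applied to the root, this shows that the identified set is never empty. It also shows that
$$c_Q\le y\le t_Q<y'\quad\Longrightarrow\quad d_H(\Theta_0(y),\Theta_0(y'))\ge\ell_k/4\ge2^{-k-3}. \tag{9}$$
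Indeed, $g^{-1}(y)$ has a point near the center of $Q$, while $g^{-1}(y')$ misses $Q$. The values $t_Q$ include all multiples of $b^{-k}$ in $[3b^{-k},1]$.

*Step 4: proof of (i).* Let $n_k$ be the least $n$ with $2Kr_n<2^{-k-3}$. Then $n_k\to\infty$. For $n_k\le n<n_{k+1}$ we have $r_n\ge2^{-k-5}/K$, so these $n$ contribute at most $Cb^kn_k^{-1/2}$ to $\sum n^{-3/2}r_n^{-N}$. That series diverges. With $\delta_k:=\frac12\min(n_k^{-1/2},b^{-k})$, it follows that $\sum_kb^k\delta_k=\infty$.

Consider the intervals $(t_Q-\delta_k,t_Q)$ and $(t_Q,t_Q+\delta_k)$, for $Q$ of generation $k$ with $t_Q<1$. By (8) and (9), at least one of them lies entirely in $A_{n_k}$.

Let $E_k$ be the set of $y\in(0,1)$ for which the fractional part of $b^ky$ is below $b^k\delta_k$. Then $|E_k|=b^k\delta_k$. For $k<l$, counting intervals gives
$$|E_k\cap E_l|\le b^k(\delta_kb^l+1)\delta_l=|E_k||E_l|+b^{k-l}|E_l|.$$
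Under Lebesgue measure, the variance of $\sum_{k\le l}1_{E_k}$ is therefore at most three times its mean, and the mean diverges. By Chebyshev's inequality, almost every $y$ lies in infinitely many $E_k$.

We finish with the density argument of Cassels (1950). For such a $y$ and infinitely many $k$, the interval $(y-2\delta_k,y+2\delta_k)$ contains an interval of length $\delta_k$ inside $A_{n_k}$. So, for any $k_0$, almost no point is a density point of the complement of $\bigcup_{k\ge k_0}A_{n_k}$. By the Lebesgue density theorem that complement is null.

*Step 5: proof of (ii).* Keep $g$. Put $\sigma_k=w_k^s/(k+1)^2$, so that $\sigma_{k+1}\le\sigma_k/2$. For $Q$ of generation $k$, let $j_Q\in\{0,1,2,3\}$ be $b^kc_Q$ modulo $4$. Define
$$f_Q:=\sigma_k(1+j_Q/10),\qquad f:=\sum_Qf_Q\tilde\beta_Q.$$
This series converges in $C^s$.

Discard the countably many $y$ that are multiples of some $b^{-k}$. Suppose that $g(\tau)=y$ and $\tilde\beta_Q(\tau)>0$. Since $y\ne c_Q$, we have $\beta_Q(\tau)>0$, and hence $f(\tau)=f_Q$. So the nonzero elements of $f(g^{-1}(y))$ are exactly the $f_Q$ with $c_Q<y<t_Q$.

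Now let $t_Q-b^{-k}<y<t_Q<y'<t_Q+b^{-k}$. The value $f_Q$ occurs at $y$. The cubes $Q'$ of generation $k$ that occur at $y'$ have $b^k(c_{Q'}-c_Q)\in\{1,2,3\}$, so $j_{Q'}\ne j_Q$. Values from other generations are at most $0.65\sigma_k$ or at least $2\sigma_k$. Hence
$$d_H(\Theta_0(y),\Theta_0(y'))\ge\sigma_k/10.$$

Take $n_k=b^{2k}$ and $\delta_k=b^{-k}/2$. The rate in (ii) satisfies $r_{n_k}=O(2^{-sk}k^{-2s-3})=o(\sigma_k)$. So (8) applies for large $k$, and the rest of Step 4 is unchanged.

*Step 6: the model for (iii).* Let $D=d+2$ and $f(\tau)=\tau_1$. A point lying in a cube of every generation has a binary address $x_1,x_2,\dots$. The bit $x_{kD+i}$ records which half of its generation-$k$ cube it occupies in coordinate $i$.

Choose integers $k_j,n_j,p_j$ recursively, with $i_j:=k_jD+1$, so that $n_j$ is increasing and
$$i_j<p_j<i_{j+1},\qquad jr_{n_j}<w_{k_j},\qquad2^{-p_j/2}\le n_j^{-1/2}.$$
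Define a permutation $\varpi$ of the positive integers by $\varpi(i_j)=p_j$, by $\varpi(i)=i-1$ for $i_j<i\le p_j$, and by $\varpi(i)=i$ otherwise. It delays the bits $i_j$, while always $\varpi(i)\ge i-1$.

Let $o_p=2^{-\lceil p/2\rceil}(1,0)'$ for odd $p$, and $o_p=2^{-p/2}(0,1)'$ for even $p$. For $Q$ of generation $k+1$, use its address bits to define
$$a_Q:=\sum_{i=kD+1}^{(k+1)D}x_i\,o_{\varpi(i)},\qquad g:=\sum_{k(Q)\ge1}a_Q\chi_Q.$$
Since $|a_Q|\le C2^{-kD/2}$, the map $g$ is $C^s$ for all $s<D/2=1+d/2$.

At a point with an infinite address, $g=\sum_ix_io_{\varpi(i)}$. The interleaved binary digits of $g$ are thus a permutation of the address, and these values fill $[0,1]^2$. Any other point lies in a last cube $Q$. There $g$ equals a constant depending on $Q$ plus a multiple of $a_{Q'}$, for one child $Q'$. These values lie on countably many segments. So for almost every $y$, the set $g^{-1}(y)$ is a single point, whose address is read from the digits of $y$.

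*Step 7: proof of (iii).* Let $y^{(j)}$ be $y$ with its $p_j$th interleaved digit reversed. This map preserves Lebesgue measure and moves $y$ by at most $n_j^{-1/2}$. It reverses the address bit $i_j$, so it changes $\tau_1$ by at least $2w_{k_j}>2jr_{n_j}$.

By (8), for $j\ge K$ and almost every $y$, either $y$ or $y^{(j)}$ belongs to $A_{n_j}$. Any fixed dyadic square is preserved by the reversal for large $j$, so $A_{n_j}$ fills at least half of it. Hence the complement of $\bigcup_{j\ge j_0}A_{n_j}$ has no density point, and it is null for every $j_0$. ■

**Proof of Theorem 3.3:**

*Step 1: differentiability of the Hausdorff distance.* For an integer $k\ge1$, let $\mathbb B_k$ be the set of $M$ with $\Phi(M)\ne\emptyset$ and $\rho_M(\delta)\le k\delta$ for all $\delta\le1/k$. Every stable $\eta$ has $M_\eta\in\mathbb B_k$ for some $k$. On $\mathbb B_k$, the map $\Phi$ is Lipschitz with constant $L=k(1+\operatorname{diam}\Gamma)$. For $z\in\mathbb Q^{d_\theta}$ and $M\in\mathbb B$, put
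$$\Psi_z(M):=\inf_{M'\in\mathbb B_k}\{\operatorname{dist}(z,\Phi(M'))+L\|M-M'\|\},\qquad D(M):=\operatorname{dist}(M,\mathbb B_k).$$
These functions are $L$-Lipschitz, and $\Psi_z(M)=\operatorname{dist}(z,\Phi(M))$ on $\mathbb B_k$. Comparing $M$ with nearly closest points of $\mathbb B_k$ gives
$$\sup_z|\operatorname{dist}(z,\Phi(M))-\Psi_z(M)|\le2LD(M)\quad\text{if }D(M)<1/k. \tag{10}$$

On each translate of $H_m$, apply (K) to the functions $\Psi_z(M_\eta)$ and Rademacher's theorem to $D(M_\eta)$. The set where a conclusion fails is Borel, because these functions are continuous and the conclusions can be checked along rational increments. Discard these sets for all $k$ and $m$. Their union is negligible.

Fix a remaining $\eta$ with $M_\eta\in\mathbb B_k$. The derivative of $D$ is zero there, since $D\ge0$ and $D(M_\eta)=0$. By the Lipschitz bound, the derivative of $\Psi_z$ in direction $t$ depends only on $\dot M_\eta t$. It extends to a linear functional $\dot\Psi_z$ on $\mathbb V_\eta$ of norm at most $L$. Define $p_\eta(v):=\sup_z|\dot\Psi_z(v)|$.

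Recall that $d_H(A,A')=\sup_z|\operatorname{dist}(z,A)-\operatorname{dist}(z,A')|$. By (K) and (10),
$$\epsilon^{-1}d_H\big(\Phi(M_\eta+\epsilon v_\epsilon),\Phi(M_\eta+\epsilon v'_\epsilon)\big)\to p_\eta(v-v') \tag{11}$$
whenever $\epsilon\downarrow0$ and $v_\epsilon\to v$, $v'_\epsilon\to v'$ in $\mathbb B$, with $v,v'\in\dot M_\eta H$. The common Lipschitz constant of $\Psi_z$ and $D$ extends (11) to $v,v'\in\mathbb V_\eta$.

*Step 2: proof of (i).* Orthonormalize the scores $S_\eta e_1,S_\eta e_2,\dots$ to obtain $\phi_1,\phi_2,\dots$. Put $v_i=E_\eta[\xi_\eta\phi_i]\in\dot M_\eta H$. Realize $G_\eta$ jointly with the standard normal limits $Z_i$ of $\mathbb G_n\phi_i$. Then
$$E[G_\eta\mid Z_1,\dots,Z_l]=\sum_{i\le l}Z_iv_i.$$
By A3(iii), $G_\eta$ is measurable with respect to the $Z_i$. So this martingale converges to $G_\eta$ almost surely in $\mathbb B$, and $G_\eta\in\mathbb V_\eta$. Now (11) and the extended continuous mapping theorem give (i).

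*Step 3: a local bound.* Fix $m$, $\Lambda>0$ and $x\ge0$. Let $\Pi=N(0,\Lambda I_m)$ on $H_m$. Define the Borel functions
$$u_n(\eta):=P_\eta\big(\sqrt n\,d_H(\widetilde\Theta_n,\Theta_0(\eta))\le x\big),\qquad\bar u_n(\eta):=\int u_n(\eta+t/\sqrt n)\,\Pi(dt),$$
with $u_n=0$ outside $U$. At a point $\eta$ as in Step 1, let $\mathcal I$ be the information matrix along $H_m$. Let $Y\sim N(0,\Sigma)$, where $\Sigma=(\mathcal I+\Lambda^{-1}I_m)^{-1}$. We claim that
$$\limsup_n\bar u_n(\eta)\le\Pr\big(p_\eta(\dot M_\eta Y)\le x\big). \tag{12}$$

Let $T_n$ be the random set of $t$ with $|t|\le R$ and $\sqrt n\,d_H(\widetilde\Theta_n,\Theta_0(\eta+t/\sqrt n))\le x$. By (11) and compactness, its diameter in the seminorm $p_\eta(\dot M_\eta\,\cdot)$ is at most $2(x+\epsilon_n)$, for nonrandom $\epsilon_n\to0$. Its closed convex hull $A$ has the same diameter. Symmetry and log-concavity of the Gaussian law give, for every $\mu$,
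$$\Pr(\mu+Y\in A)\le\Pr\big(Y\in\tfrac12(A-A)\big)\le\Pr\big(p_\eta(\dot M_\eta Y)\le x+\epsilon_n\big). \tag{13}$$

Let $\Delta_n$ be the normalized score sum, and put $\mathcal L(t,\Delta)=\exp(t'\Delta-t'\mathcal It/2)$. Local asymptotic normality and contiguity give, for each $t$ and $R'$,
$$P_{\eta+t/\sqrt n}(t\in T_n)\le E_\eta\big[1(t\in T_n,|\Delta_n|\le R')\,\mathcal L(t,\Delta_n)\big]+P_{\eta+t/\sqrt n}(|\Delta_n|>R')+o(1).$$
The measure $\mathcal L(t,\Delta)\Pi(dt)$ is $c(\Delta)$ times a normal law with covariance $\Sigma$. Here $c$ is continuous, and $Ec(\Delta)=1$ for $\Delta\sim N(0,\mathcal I)$. Hence $\limsup_nE_\eta[c(\Delta_n)1(|\Delta_n|\le R')]\le1$.

Integrate the last display with respect to $\Pi$ over $|t|\le R$, and apply (13). Letting $n$, then $R'$, then $R$ tend to infinity proves (12).

*Step 4: proof of (ii).* We use Le Cam's averaging argument; see van der Vaart (1997). Let $A$ be a bounded Borel subset of a translate of $H_m$. Continuity of translation in $L_1$, applied to $1_A$, gives $\int_A(\bar u_n-u_n)\to0$. Fatou's lemma then gives
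$$\int_A\liminf_nu_n\le\int_A\limsup_n\bar u_n.$$
So the Borel set $\{\liminf_nu_n>\limsup_n\bar u_n\}$ is negligible. Discard it for all integers $m,\Lambda$ and rational $x$.

As $\Lambda\to\infty$, $\dot M_\eta Y$ converges in law to $\sum_{i\le l}Z_iv_i$, where $l=\dim S_\eta H_m$. As $m$ increases, these sums converge to $G_\eta$. The portmanteau theorem and (12) give (ii) for rational $x$. Right-continuity extends it to all $x$.

*Step 5: proof of (iii).* By Step 1 of the proof of Theorem 3.1, we may assume that $J$ has rank $q$ at every zero. Let $(\gamma,\nu)$ be as in (4), and put $z=\pi\gamma+c\nu$. The Lagrange condition for the nearest point, within the face of $\gamma$, gives the unique multiplier $\lambda$.

Let $v\in\mathbb V_\eta$. The fixed point in Step 2 of that proof gives a zero $\gamma+\epsilon u+o(\epsilon)$ of $M_\eta+\epsilon v$, with $u$ tangent to the face and $Ju=-v(\gamma)$. Therefore
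$$\operatorname{dist}(z,\Phi(M_\eta+\epsilon v))\le\operatorname{dist}(z,\Theta_0(\eta))+\epsilon\lambda'v(\gamma)+o(\epsilon). \tag{14}$$
Applying (14) to $\pm v$ and using (11) gives $|\lambda'v(\gamma)|\le p_\eta(v)$.

Conversely, let $z$ be rational. If $z\in\Theta_0(\eta)$, then (10) gives $\dot\Psi_z\ge0$, so $\dot\Psi_z=0$ by linearity. Otherwise choose a nearest point $\pi\gamma$ to $z$. Then (10) and (14) give $\dot\Psi_z(v)\le\lambda'v(\gamma)$ for all $v\in\mathbb V_\eta$, and linearity forces equality. This proves (4). ■

**Proof of Proposition 3.1:** If $\|\widehat M-M_\eta\|<\widehat\delta$, then $\widehat M$ and $M_\eta$ both lie in the ball defining $\widehat r$. This gives the coverage statement. The triangle inequality gives $\widehat r\le\rho_\eta(\widehat\delta+\|\widehat M-M_\eta\|)$, and Theorem 3.1 gives the rates. ■

## References

[1] Ambrosio, L. and B. Kirchheim (2000): "Rectifiable Sets in Metric and Banach Spaces," *Mathematische Annalen*, 318, 527–555.

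[2] Arellano, M., L. P. Hansen and E. Sentana (2012): "Underidentification?" *Journal of Econometrics*, 170, 256–280.

[3] Bates, S. M. (1993): "Toward a Precise Smoothness Hypothesis in Sard's Theorem," *Proceedings of the American Mathematical Society*, 117, 279–283.

[4] Beresteanu, A. and F. Molinari (2008): "Asymptotic Properties for a Class of Partially Identified Models," *Econometrica*, 76, 763–814.

[5] Bochnak, J., M. Coste and M.-F. Roy (1998): *Real Algebraic Geometry*, Springer, Berlin.

[6] Buhovsky, L., J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin and V. Stojisavljević (2022): "Coarse Nodal Count and Topological Persistence," arXiv:2206.06347.

[7] Cassels, J. W. S. (1950): "Some Metrical Theorems in Diophantine Approximation. I," *Proceedings of the Cambridge Philosophical Society*, 46, 209–218.

[8] Chernozhukov, V., H. Hong and E. Tamer (2007): "Estimation and Confidence Regions for Parameter Sets in Econometric Models," *Econometrica*, 75, 1243–1284.

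[9] Chernozhukov, V., E. Kocatulum and K. Menzel (2015): "Inference on Sets in Finance," *Quantitative Economics*, 6, 309–358.

[10] Cho, J. and T. M. Russell (2024): "Simple Inference on Functionals of Set-Identified Parameters Defined by Linear Moments," *Journal of Business & Economic Statistics*, 42, 563–578.

[11] Dovonon, P. and E. Renault (2013): "Testing for Common Conditionally Heteroskedastic Factors," *Econometrica*, 81, 2561–2586.

[12] Dunias, H. (2026): "Finite-Sample Hausdorff Bounds and Hadamard Sensitivity for Regressions with MNAR Covariates," arXiv:2609.17456.

[13] Escanciano, J. C. and L. Zhu (2012): "Inferences in Semiparametric Partially Identified Models: An Empirical Process Approach," Working paper, Indiana University.

[14] Ferone, A., M. V. Korobkov and A. Roviello (2020): "On Some Universal Morse–Sard Type Theorems," *Journal de Mathématiques Pures et Appliquées*, 139, 1–34.

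[15] Franek, P. and M. Krčál (2015): "Robust Satisfiability of Systems of Equations," *Journal of the ACM*, 62, Article 26.

[16] Kaido, H., F. Molinari and J. Stoye (2022): "Constraint Qualifications in Partial Identification," *Econometric Theory*, 38, 596–619.

[17] Kaido, H. and A. Santos (2014): "Asymptotically Efficient Estimation of Models Defined by Convex Moment Inequalities," *Econometrica*, 82, 387–413.

[18] Kaufman, R. (1979): "A Singular Map of a Cube onto a Square," *Journal of Differential Geometry*, 14, 593–594.

[19] Kirchheim, B. (1994): "Rectifiable Metric Spaces: Local Structure and Regularity of the Hausdorff Measure," *Proceedings of the American Mathematical Society*, 121, 113–123.

[20] Leamer, E. E. (1981): "Is It a Demand Curve, or Is It a Supply Curve? Partial Identification through Inequality Constraints," *Review of Economics and Statistics*, 63, 319–327.

[21] Moreira, C. G. (2001): "Hausdorff Measures and the Morse–Sard Theorem," *Publicacions Matemàtiques*, 45, 149–162.

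[22] Sargan, J. D. (1959): "The Estimation of Relationships with Autocorrelated Residuals by the Use of Instrumental Variables," *Journal of the Royal Statistical Society, Series B*, 21, 91–105.

[23] Spingarn, J. E. and R. T. Rockafellar (1979): "The Generic Nature of Optimality Conditions in Nonlinear Programming," *Mathematics of Operations Research*, 4, 425–430.

[24] van der Vaart, A. W. (1997): "Superefficiency," in *Festschrift for Lucien Le Cam*, Springer, New York, 397–410.

[25] Whitney, H. (1935): "A Function Not Constant on a Connected Set of Critical Points," *Duke Mathematical Journal*, 1, 514–517.

[26] Yomdin, Y. (1983): "The Geometry of Critical and Near-Critical Values of Differentiable Mappings," *Mathematische Annalen*, 264, 495–515.
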